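\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear,square,comma]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\gi}{{[g]}}
\newcommand{\bh}{\hat{\beta}}

\begin{document}

\title{Direction Consistency of the Group Lasso\\ from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group lasso estimates of a Granger causal network can recover the direction of
the effects within each relevant group, as well as the groups themselves. Basu,
Shojaie and Michailidis proved this under a uniform irrepresentable condition,
using a restricted optimization problem, the KKT conditions and Gaussian
concentration of measure. We give a short, self-contained proof that needs none
of these. The estimate is compared with a least squares fit depending on a
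parameter $t$. The resulting inequality gives group selection at $t=0$ and the
error bound as $t\to0$. The same argument covers unequal penalty weights, shows
that the solution is unique and improves the constants.
\end{abstract}

\section{Introduction}

We study variable selection by the group lasso \citep{yuanlin} when a relevant
group may contain irrelevant variables. This situation occurs in network Granger
causal (NGC) models, where every time series is regressed on the past of the
whole system, and the series are grouped using imperfect prior knowledge. The
penalty keeps or discards whole groups, so selection within a group depends on
estimating the relative sizes of its coefficients.

\citet{bsm} formalized this requirement as \textit{direction consistency}. Their
main result, Theorem~4.1, states that under a uniform irrepresentable condition
the group lasso discards every inactive group and estimates the direction of
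every active one. That theorem is the subject of this paper. Their norm
consistency results, which build on \citet{lounici}, are separate from it and
are not discussed here.

Results of this kind are usually derived from the Karush--Kuhn--Tucker (KKT)
conditions, as in \citet{zhaoyu}. The proof of \citet{bsm} follows the
primal-dual witness method \citep{wainwright, lee}. One solves a second group
lasso problem on the active groups, expresses its solution through a
subgradient, and checks the KKT conditions of the full problem. This describes
one solution, and a further argument is needed to describe all of them. For the
lasso, \citet[Lemmas 6.1 and 6.2]{vdgb} avoid the second problem by block
elimination in the KKT system.

The closest work to ours is \citet{troppa}, on simultaneous sparse approximation
with a different mixed norm; see also \citet{troppb}. We take from Tropp the
idea of excluding inactive variables by comparing a minimizer with its
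projection onto the active ones. In his analysis, the error bound comes from a
separate study of the restricted problem and its subdifferential.

In this paper, we move Tropp's projection a fraction $t$ of the way towards the
least squares estimate on the active groups, so that one comparison serves both
purposes. The contributions are:
(i) a derivation of both conclusions of the theorem from a \textit{single
inequality}, which follows from Pythagoras' theorem and the triangle inequality;
(ii) a treatment of all the noise terms by one elementary tail bound, in place
of concentration of measure; and
(iii) a somewhat stronger statement, obtained by the same steps.
No result from the papers above is used in the proof.

\section{Model and Framework}\label{secmodel}

\textbf{Notation. } The coordinates $1,\ldots,p$ are split into $G$ disjoint
groups of sizes $k_1,\ldots,k_G$. A subscript $[g]$ selects the coordinates of
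group $g$, and $A_{[g]:}$, $A_{:[g]}$ and $A_{[g][g]}$ are the corresponding
rows, columns and diagonal block of a matrix $A$. We write $A'$ for the
transpose and $\|\cdot\|$ for the Euclidean or spectral norm. The direction of a
vector $b\ne0$ is $D(b)=b/\|b\|$, and $D(0)=0$.

\medskip\noindent
\textbf{Group lasso estimates. } Let $Y=X\beta^0+\epsilon$, where $X$ is a fixed
$n\times p$ matrix and $\epsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$. Given
weights $\lambda_g>0$, a group lasso estimate is a solution of
\begin{equation}\label{gl}
\min_{\beta\in\RR^p}\ \frac{1}{2n}\|Y-X\beta\|^2+\Omega(\beta),
\qquad \Omega(\beta)=\sum_{g=1}^G\lambda_g\|\beta_\gi\|.
\end{equation}
Solutions exist, since the objective is continuous and tends to infinity with
$\|\beta\|$. We number the groups so that the active set is
$S=\{g:\beta^0_\gi\ne0\}=\{1,\ldots,s\}$. Separating active and inactive
columns, we write
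\[
X=[X_{(1)}:X_{(2)}],\qquad
C=\frac1nX'X=\begin{bmatrix}C_{11}&C_{12}\\ C_{21}&C_{22}\end{bmatrix}.
\]
We also put $K=\mathrm{diag}(\lambda_1I_{k_1},\ldots,\lambda_sI_{k_s})$ and
$\lambda_S=(\sum_{g\in S}\lambda_g^2)^{1/2}$.

\medskip\noindent
\textbf{Uniform Irrepresentable Condition (IC). } This condition, with constant
$\eta\in(0,1)$, requires that $C_{11}$ be invertible and that
\begin{equation}\label{ic}
\left\|\left[C_{21}C_{11}^{-1}K\tau\right]_\gi\right\|<(1-\eta)\lambda_g
\quad\text{whenever } g\notin S \text{ and } \max_{h\in S}\|\tau_{[h]}\|\le1.
\end{equation}

\section{Variable Selection Consistency of Group Lasso Estimates}

The following theorem gives group selection and direction consistency. It is
proved in Appendix~\ref{appmain}.

\begin{thm}\label{main}
Let the uniform IC hold with constant $\eta$. Fix $\alpha>0$, put
$\rho_g=\sqrt{k_g}+\sqrt{2\alpha\log G}$, and suppose that
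\begin{align}
\lambda_g&\ge\frac{\sigma\rho_g}{\eta\sqrt n}\sqrt{\|C_{\gi\gi}\|}
&&\text{for } g\notin S,\label{lam}\\
\delta_n\|\beta^0_\gi\|&\ge\lambda_S\|C_{11}^{-1}\|
+\frac{\sigma\rho_g}{\sqrt n}\sqrt{\|(C_{11}^{-1})_{\gi\gi}\|}
&&\text{for } g\in S.\label{del}
\end{align}
On an event of probability greater than $1-G^{1-\alpha}$, problem \eqref{gl} has
a unique solution $\bh$, and
\begin{enumerate}
\item every inactive group $g\notin S$ has $\bh_\gi=0$;
\item every active group $g\in S$ has
\[
\|\bh_\gi-\beta^0_\gi\|<\delta_n\|\beta^0_\gi\|
\quad\text{and}\quad
\|D(\bh_\gi)-D(\beta^0_\gi)\|<2\delta_n .
\]
In particular, all active groups are selected when $\delta_n<1$.
\end{enumerate}
\end{thm}

\noindent
\textbf{Remark. } This contains Theorem~4.1 of \citet{bsm}. That theorem takes
$\lambda_g=\lambda$ for all $g$, so that $\lambda_S=\lambda\sqrt s$. It assumes
\eqref{lam} and \eqref{del} with $\rho_g$ replaced by
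$\sqrt{k_g}+\frac{\pi}{\sqrt2}\sqrt{\alpha\log G}$, which is at least $\rho_g$
because $\pi>2$. It concludes that some solution satisfies 1 and 2 with
probability greater than $1-4G^{1-\alpha}$.

\medskip\noindent
\textbf{Remark. } In a panel NGC model, each row of the adjacency matrices is
estimated by a problem of the form \eqref{gl}. The design consists of past
observations and is independent of the final innovation $\epsilon$. The theorem
therefore applies to each row conditionally on the design.

\medskip\noindent
\textbf{Idea of the proof. } Suppose a solution uses some inactive predictors,
and replace each of them by its regression on the active ones. This removes the
penalty paid on the inactive groups. By the IC, less than a fraction $1-\eta$ of
that saving is spent on the active groups. With high probability, at most a
fraction $\eta$ is lost through a worse fit. The objective has decreased, which
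is impossible.

Now take a small step towards the least squares estimate on the active groups.
To first order in the step, the gain in fit is quadratic in the distance to that
estimate, while the cost in penalty is at most linear in it. The distance must
therefore be small. Inequality \eqref{key} below records the two moves together.

\section{Discussion}

Norm bounds for the group lasso are commonly obtained by comparing the objective
at $\bh$ and at $\beta^0$. The proof given here shows that selection and
direction consistency follow in the same way, once $\beta^0$ is replaced by a
better competitor. There is no auxiliary penalized problem, no characterization
of solutions by subgradients and no Schur complement to compute. The
distribution of the noise matters only through the $G$ inequalities in
\eqref{ev1} and \eqref{ev2}, so other error distributions require only a
different tail bound.

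The argument does rely on the squared error loss. It also uses the uniformity of
the IC, since \eqref{ic} is applied to a vector $\tau$ that need not be close to
the directions of $\beta^0$. It does not address the weaker conditions that
constrain only those directions.

\appendix

\section{Auxiliary Lemmas}\label{applemma}

Both lemmas are known, and we include their short proofs. The first is a
standard chi-square tail bound \citep[see, e.g.,][]{lm}, proved here by the
shift of variable familiar from the one-dimensional normal tail. The second is
an inequality of \citet{ms}.

\begin{lem}[Gaussian tail bound]\label{tail}
Let $M$ be a $k\times n$ matrix, and let $a>0$ satisfy $\sigma\|M\|\le a$. For
every $x\ge0$,
\[
\PP\left(\|M\epsilon\|\ge a(\sqrt k+x)\right)<e^{-x^2/2}.
\]
\end{lem}

\begin{proof}
The vector $M\epsilon$ has the law of $\sigma(MM')^{1/2}Z$ with
$Z\sim N(0,I_k)$, so the probability is at most $\PP(\|Z\|\ge\sqrt k+x)$. The
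density $f(y)$ of $\|Z\|$ is proportional to $y^{k-1}e^{-y^2/2}$. For
$y\ge\sqrt k$,
\[
\frac{f(y+x)}{f(y)}=\Big(1+\frac xy\Big)^{k-1}e^{-xy-x^2/2}
\le e^{kx/y-xy-x^2/2}\le e^{-x^2/2}.
\]
Multiplying by $f(y)$ and integrating over $y\ge\sqrt k$ gives
\[
\PP(\|Z\|\ge\sqrt k+x)\le e^{-x^2/2}\,\PP(\|Z\|\ge\sqrt k)<e^{-x^2/2}.\qedhere
\]
\end{proof}

\begin{lem}[Perturbation of a direction]\label{dir}
If $b\ne0$, then $\|D(c)-D(b)\|\le2\|c-b\|/\|b\|$ for every $c$.
\end{lem}

\begin{proof}
We have $\|b\|\,(D(c)-D(b))=(c-b)+(\|b\|-\|c\|)\,D(c)$, and both terms on the
right have norm at most $\|c-b\|$.
\end{proof}

\section{Proof of the Main Result}\label{appmain}

\begin{proof}[Proof of Theorem \ref{main}]
Let $H$ be the $p\times n$ matrix that regresses a response on the active
columns and pads the coefficients with zeros:
\[
H=\begin{bmatrix}\frac1nC_{11}^{-1}X_{(1)}'\\[2pt] 0\end{bmatrix},
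\qquad Q=I_n-XH .
\]
Then $XH$ and $Q$ are the orthogonal projections onto the column space of
$X_{(1)}$ and onto its orthogonal complement. If $\beta$ vanishes outside $S$,
then $HX\beta=\beta$ and $QX\beta=0$. In particular, $QY=Q\epsilon$.

\medskip\noindent
\textit{The noise.} We apply Lemma~\ref{tail} once to each group, with
$x=\sqrt{2\alpha\log G}$. For $g\notin S$, take $M=(X_{:\gi})'Q/n$ and
$a=\eta\lambda_g/\rho_g$. This choice is allowed by \eqref{lam}, because
$\|M\|^2\le\|C_{\gi\gi}\|/n$. For $g\in S$, take $M=H_{\gi:}$ and
$a=\sigma\|M\|$, and note that $MM'=(C_{11}^{-1})_{\gi\gi}/n\ne0$. By a union
bound, with probability greater than $1-G^{1-\alpha}$,
\begin{align}
\tfrac1n\|(X'Q\epsilon)_\gi\|&<\eta\lambda_g
&&\text{for all } g\notin S,\label{ev1}\\
\|(H\epsilon)_\gi\|&<\frac{\sigma\rho_g}{\sqrt n}
\sqrt{\|(C_{11}^{-1})_{\gi\gi}\|}
&&\text{for all } g\in S.\label{ev2}
\end{align}
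The rest of the proof takes place on this event.

\medskip\noindent
\textit{The inequality.} Let $\bh$ be any solution of \eqref{gl}. Let $v$ be
$\bh$ with its active groups set to zero, and put $u=H(Y-X\bh)$. For
$0\le t\le1$ we compare $\bh$ with
\[
\beta(t)=HX\bh+tu=(\bh-v)+HXv+tu .
\]
Since $\Omega(\bh-v)=\Omega(\bh)-\Omega(v)$, the triangle inequality gives
\[
\Omega(\beta(t))-\Omega(\bh)\le-\Omega(v)+\Omega(HXv)+t\,\Omega(u).
\]
The projections $Q$ and $XH$ split the two residuals into orthogonal parts:
\[
Y-X\bh=Q(\epsilon-Xv)+Xu,\qquad Y-X\beta(t)=Q\epsilon+(1-t)Xu .
\]
By Pythagoras' theorem,
\[
\|Y-X\beta(t)\|^2-\|Y-X\bh\|^2=2\epsilon'QXv-\|QXv\|^2-t(2-t)\|Xu\|^2 .
\]
The objective at $\beta(t)$ is at least the objective at $\bh$. Discarding the
term $-\|QXv\|^2$, we obtain
\begin{equation}\label{key}
\Big[\Omega(v)-\Omega(HXv)-\frac{\epsilon'QXv}{n}\Big]
+t\Big(1-\frac t2\Big)\frac{\|Xu\|^2}{n}\ \le\ t\,\Omega(u).
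\end{equation}

\medskip\noindent
\textit{Inactive groups: $t=0$.} Suppose $v\ne0$, and put
$\tau_\gi=D((HXv)_\gi)$ for $g\in S$. Using $\|b\|=b'D(b)$, and then the
Cauchy--Schwarz inequality and \eqref{ic},
\[
\Omega(HXv)=\sum_{g\notin S}v_\gi'\left[C_{21}C_{11}^{-1}K\tau\right]_\gi
<(1-\eta)\,\Omega(v).
\]
By \eqref{ev1} we also have $\epsilon'QXv/n\le\eta\,\Omega(v)$. So the bracket
in \eqref{key} is positive, which contradicts \eqref{key} at $t=0$. Hence $v=0$,
and statement 1 holds for every solution. On vectors vanishing outside $S$ the
objective is strictly convex, because $C_{11}$ is positive definite. The
solution is therefore unique.

\medskip\noindent
\textit{Active groups: $t\to0$.} The bracket in \eqref{key} is now zero. Divide
by $t>0$ and let $t\to0$. Since $u$ vanishes outside $S$,
\[
\frac{\|u\|^2}{\|C_{11}^{-1}\|}\le\frac{\|Xu\|^2}{n}\le\Omega(u)
\le\lambda_S\|u\|,
\]
so $\|u\|\le\lambda_S\|C_{11}^{-1}\|$. Both $\beta^0$ and $\bh$ vanish outside
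$S$, so the definition of $u$ reads
\[
\bh-\beta^0=H\epsilon-u .
\]
Together with \eqref{ev2} and \eqref{del}, this gives
$\|\bh_\gi-\beta^0_\gi\|<\delta_n\|\beta^0_\gi\|$ for every $g\in S$. This bound
excludes $\bh_\gi=0$ when $\delta_n<1$, and Lemma~\ref{dir} turns it into
$\|D(\bh_\gi)-D(\beta^0_\gi)\|<2\delta_n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Basu et~al.(2012)]{bsm}
Basu, S., Shojaie, A., and Michailidis, G. (2012), ``Network Granger Causality
with Inherent Grouping Structure,'' arXiv:1210.3711. Published in
\textit{Journal of Machine Learning Research}, 16 (2015), 417--453. Theorem
numbers refer to the arXiv version.

\bibitem[Laurent and Massart(2000)]{lm}
Laurent, B. and Massart, P. (2000), ``Adaptive Estimation of a Quadratic
Functional by Model Selection,'' \textit{Annals of Statistics}, 28, 1302--1338.

\bibitem[Lee et~al.(2015)]{lee}
Lee, J.~D., Sun, Y., and Taylor, J.~E. (2015), ``On Model Selection Consistency
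of Regularized M-Estimators,'' \textit{Electronic Journal of Statistics}, 9,
608--642.

\bibitem[Lounici et~al.(2011)]{lounici}
Lounici, K., Pontil, M., van de Geer, S., and Tsybakov, A.~B. (2011), ``Oracle
Inequalities and Optimal Inference under Group Sparsity,'' \textit{Annals of
Statistics}, 39, 2164--2204.

\bibitem[Massera and Sch\"affer(1958)]{ms}
Massera, J.~L. and Sch\"affer, J.~J. (1958), ``Linear Differential Equations and
Functional Analysis, I,'' \textit{Annals of Mathematics}, 67, 517--573.

\bibitem[Tropp(2006a)]{troppa}
Tropp, J.~A. (2006a), ``Algorithms for Simultaneous Sparse Approximation.
Part~II: Convex Relaxation,'' \textit{Signal Processing}, 86, 589--602.

\bibitem[Tropp(2006b)]{troppb}
Tropp, J.~A. (2006b), ``Just Relax: Convex Programming Methods for Identifying
Sparse Signals in Noise,'' \textit{IEEE Transactions on Information Theory}, 52,
1030--1051. Corrigendum in volume 55 (2009).

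\bibitem[van de Geer and B\"uhlmann(2009)]{vdgb}
van de Geer, S. and B\"uhlmann, P. (2009), ``On the Conditions Used to Prove
Oracle Results for the Lasso,'' \textit{Electronic Journal of Statistics}, 3,
1360--1392.

\bibitem[Wainwright(2009)]{wainwright}
Wainwright, M.~J. (2009), ``Sharp Thresholds for High-Dimensional and Noisy
Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso),''
\textit{IEEE Transactions on Information Theory}, 55, 2183--2202.

\bibitem[Yuan and Lin(2006)]{yuanlin}
Yuan, M. and Lin, Y. (2006), ``Model Selection and Estimation in Regression with
Grouped Variables,'' \textit{Journal of the Royal Statistical Society,
Series~B}, 68, 49--67.

\bibitem[Zhao and Yu(2006)]{zhaoyu}
Zhao, P. and Yu, B. (2006), ``On Model Selection Consistency of Lasso,''
\textit{Journal of Machine Learning Research}, 7, 2541--2563.

\end{thebibliography}

\end{document}
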